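# The Least Possible Cost Of Not Knowing The Radius In High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rieder, Kohl and Ruckdeschel measure the cost of an unknown neighborhood radius by the largest relative excess of maximum mean square error over that of the asymptotically linear estimator tuned to the true radius. They minimize this subefficiency among asymptotically linear estimators. We keep their criterion and admit all estimators. Neighborhoods shrink at rate $1/\sqrt n$, and the sample size $n$ tends to infinity before the dimension $k$ does.

Under contamination, the least possible subefficiency $\delta_k$ is doubly exponentially small in two basic models. For $k$-dimensional standard normal location,
$$\log(1/\delta_k)\sim\sqrt{\pi k/8}\;e^{k/2-3/4}.$$
For normal regression with standard normal regressors and unconditional contamination, where the cost among asymptotically linear estimators approaches 18.1%,
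$$\log(1/\delta_k)\sim(1-2/\pi)\sqrt{\pi/2}\,(\pi k/2)^{3/4}\,e^{\sqrt{\pi k/2}-1}.$$
Each statement consists of a lower bound for arbitrary estimators and a matching construction.

Dimension does not always help in this way. For normal regression with isotropic regressors and average square conditional total variation neighborhoods, every estimator, in every dimension, exceeds the risk of the correctly tuned Huber estimator by more than 0.5% at some radius.

*Key Words and Phrases:* Infinitesimal neighborhoods; unknown radius; subefficiency; radius–minimax estimator; increasing dimension; constrained risk inequality; data-dependent trimming.

*AMS/MSC classification:* 62F35, 62C20, 62J05.

## 1 Introduction and Summary

### 1.1 The Radius–Minimax Principle

of Rieder, Kohl and Ruckdeschel (2008; RKR below) tells how to tune a robust estimator when the amount $r/\sqrt n$ of contamination is unknown. The maximum risk at radius $r$ is divided by $R(r)$, the risk of the best asymptotically linear estimator (ALE) for that radius. This ratio minus one is the subefficiency, and its supremum over $r$ is minimized.

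For normal location, RKR obtain 18.1% in dimension $k=1$, decreasing to 2.5% at $k=15$. For regression with normal regressors they obtain 34.7% at $k=1$, decreasing towards 18.1%. They conclude that little is to be gained by learning the radius from the data.

These numbers are minima over ALEs, whose degree of robustness is fixed in advance. They leave open how much of the cost is forced by the statistical problem, and how that part depends on the dimension.

### 1.2 Admitting All Estimators

changes the order of magnitude. Let $\delta_k$ be the minimax subefficiency over all estimators, with the same denominator $R(r)$. Theorem 2.1 determines $\log(1/\delta_k)$ up to a factor $1+o(1)$, for location and for regression with normal regressors and unconditional contamination. In particular,
$$\log\log(1/\delta_k)\sim k/2,\qquad\text{respectively}\qquad\log\log(1/\delta_k)\sim\sqrt{\pi k/2}.$$

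The two exponentials have separate sources. The benchmark $R(r)$ tolerates a bias of order $\sqrt k$ per unit of contamination. To cause more, outliers must lie that far out in a common direction. There the ideal law has exponentially little mass, so the outliers stand out by exponentially many standard deviations. A test at that many standard deviations has a doubly exponentially small level.

The main difficulty is the construction. It must stay below $R(r)$ at all but doubly exponentially small radii, and at very small radii it cannot lose a constant factor in the bias. Reconciling one-dimensional estimates across directions by the triangle inequality would lose a factor 2. Instead, we discard the observations outside a polytope, chosen to maximize the excess count outside it. An exchange argument shows that the outliers removed pay for those left in its corners (Lemma 4.6).

### 1.3 Three Consequences

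concern the findings of RKR.

(i) In these two models and for large $k$, almost all of the cost is due to asymptotic linearity. One estimator is at least as good as the correctly tuned ALE at every radius outside a doubly exponentially short interval at zero.

(ii) Two radii already force the exponent of $\delta_k$. One is $0$. The other tends to $1/2$ for location and grows like $0.477\,k^{1/4}$ for regression.

(iii) Equal costs among ALEs can hide very different problems. RKR also find 18.1% for regression with average square conditional total variation neighborhoods. There a positive cost remains, uniformly in $k$ (Theorem 2.2).

### 1.4 Comparison With Earlier Work

Later work on the radius–minimax principle covers general smooth models (Kohl, Ruckdeschel and Rieder 2010) and higher order asymptotics (Ruckdeschel 2010). It stays with ALEs or M-estimators.

Armstrong, Kline and Sun (2024) minimize a risk ratio of the same type over all estimators, in a bivariate normal experiment with a scalar bias. They build on Bickel (1983, 1984). Here the nuisance parameter is an arbitrary contaminating law.

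It is known that nonlinear estimators avoid the factor $\sqrt k$ in the bias. Depth estimators have squared error of order $(k+r^2)/n$ with high probability, without knowing $r$; confer Chen, Gao and Ren (2018) and Gao (2020). Jain, Orlitsky and Ravindrakumar (2022) give a general way to dispense with the radius. These guarantees involve constant factors, so they do not show that the subefficiency tends to zero. We know of no earlier determination of the size of $\delta_k$.

Several of our tools are borrowed. The two-point bound is a constrained risk inequality in the spirit of Brown and Low (1996). The choice among levels follows Lepski (1990). Discarding observations whose tails exceed the model tails is the idea of Gervini and Yohai (2002) and, along projections, of Diakonikolas et al. (2019). The normal prior behind Theorem 2.2 is the device of Pinsker (1980).

Section 2 states the results, Section 3 defines the estimator, and Section 4 contains the proofs. Section 5 sets the results beside the numbers of RKR.

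## 2 General Concept

### 2.1 Setup

#### 2.1.1 Ideal models and neighborhoods

We observe $n$ i.i.d. copies from one of two models $\{P_\theta:\theta\in\mathbb R^k\}$.

**(L)** Location: $y=\theta+u$ with $u\sim\mathcal N(0,\mathbb I_k)$. The scores are $\Lambda=y-\theta$.

**(R)** Regression: $y=x'\theta+u$ with independent $x\sim\mathcal N(0,\mathbb I_k)$ and $u\sim\mathcal N(0,1)$. The scores are $\Lambda=x(y-x'\theta)$.

In both, $\Lambda$ is spherically symmetric with covariance $\mathbb I_k$. We write $P=P_0$. The neighborhood $U(\theta,r/\sqrt n)$ consists of all laws
$$(1-r/\sqrt n)P_\theta+(r/\sqrt n)H$$
with $H$ arbitrary. In (R), the regressors may thus be contaminated too.

#### 2.1.2 Risk

For an arbitrary estimator sequence $S=(S_n)$, put
$$\operatorname{maxMSE}(S,r)=\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{|t|\le M}\ \sup_{Q\in U(t/\sqrt n,\,r/\sqrt n)}\int M\wedge|\sqrt n\,S_n-t|^2\,dQ^n .\tag{2.1}$$
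The supremum over $t$ excludes superefficiency, and has no effect for equivariant estimators.

An influence curve (IC) is a square integrable $\eta$ with $\mathrm E\,\eta=0$ and $\mathrm E\,\eta\Lambda'=\mathbb I_k$. It satisfies $\mathrm E|\eta|^2=k+\mathrm E|\eta-\Lambda|^2$. The minimax risk among ALEs is
$$R(r)=\min_\eta\big\{\mathrm E|\eta|^2+r^2\sup|\eta|^2\big\},\qquad R(0)=k.\tag{2.2}$$
For $r>0$ the minimum is attained by
$$\eta_r=\alpha\Lambda\min\{1,c/|\Lambda|\},\qquad k=\alpha\,\mathrm E|\Lambda|\min\{|\Lambda|,c\},\qquad r^2c=\mathrm E(|\Lambda|-c)_+ ;\tag{2.3}$$
confer Rieder (1994; Theorem 5.5.7) and RKR (Subsections 3.7 and 3.11.1).

Put $\omega=k/\mathrm E|\Lambda|$ and $D=\omega^2-k$. The IC $\omega\Lambda/|\Lambda|$ shows that
$$R(r)\le\omega^2(1+r^2)=k+D+\omega^2r^2.\tag{2.4}$$
By Stirling's formula, $\omega^2=k+\frac12+O(1/k)$ in (L). In (R), $\omega^2$ is $\pi/2$ times this value.

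### 2.2 Unknown radius

Define
$$\operatorname{relMSE}(S,r)=\frac{\operatorname{maxMSE}(S,r)}{R(r)},\qquad\delta_k=\inf_S\ \sup_{r\ge0}\ \operatorname{relMSE}(S,r)-1,$$
where the infimum is over all estimator sequences. The exponent $\ell=\ell_k$ and the critical radius $r_*$ are
$$\begin{aligned}\text{(L)}\quad&\ell=\sqrt{\pi k/8}\;e^{k/2-3/4},&&r_*^2=D/2,\\ \text{(R)}\quad&\ell=(1-2/\pi)\sqrt{\pi/2}\,(\pi k/2)^{3/4}e^{\sqrt{\pi k/2}-1},&&r_*^2=D/(2\omega).\end{aligned}$$

### 2.3 Theoretical results

**Theorem 2.1** *In models* (L) *and* (R), $\log(1/\delta_k)\sim\ell_k$ *as* $k\to\infty$. *More precisely, for each* $\varepsilon\in(0,1)$ *and all sufficiently large* $k$:

(a) *Every estimator* $S$ *satisfies*
$$\operatorname{relMSE}(S,0)\vee\operatorname{relMSE}(S,r_*)\ge1+e^{-(1+\varepsilon)\ell}.$$

(b) *There is an estimator* $S$, *using neither* $r$ *nor* $\theta$, *such that*
$$\operatorname{relMSE}(S,r)\le\begin{cases}1&\text{if }r^2\ge e^{-(1-\varepsilon)\ell},\\ 1+e^{-(1-\varepsilon)\ell}&\text{otherwise.}\end{cases}$$
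*This remains true if the supremum in* (2.1) *is over all* $t\in\mathbb R^k$.

For the second result, consider regression with standard normal errors and any regressor law with $\mathrm E\,xx'=\mathbb I_k$. The average square conditional total variation neighborhood keeps the regressor law. It admits all conditional error laws $Q(du|x)$ with
$$\mathrm E\,d_v\big(Q(\cdot\,|x),\mathcal N(0,1)\big)^2\le r^2/n.$$
Define maxMSE by (2.1) with these neighborhoods.

A Huber M-estimator has IC $x\,\eta(u)$, where $\eta$ is of the form (2.3) for one-dimensional location. Its risk is $k\,\mathrm E\eta^2+4r^2\sup\eta^2$. The correctly tuned one therefore has risk
$$R_v(r)=k\,R_1(2r/\sqrt k),$$
where $R_1$ is (2.2) for one-dimensional location. Relative to $R_v$, the best fixed Huber estimator has maximal subefficiency 18.1% for every $k$.

**Theorem 2.2** *For these neighborhoods, every* $k\ge1$, *and every estimator* $S$,
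$$\sup_{r\ge0}\ \operatorname{maxMSE}(S,r)/R_v(r)>1.005 .$$

**Remark 2.3** The bias term of RKR for average square neighborhoods is an upper bound, which for Huber estimators is $\sqrt k$ times the exact bias. This rescales $r$ and leaves their 18.1% unchanged. Theorem 2.2 refers to the exact bias. We do not claim that 1.005 is sharp. ////

**Remark 2.4** Both lower bounds hold a fortiori if the denominator is replaced by the minimax risk over all estimators. Theorem 2.1(b) is specific to the denominator of RKR. It is also asymptotic, first in $n$ and then in $k$. The construction shows what is possible under their criterion, and is not proposed for moderate samples or dimensions. ////

## 3 An Estimator Attaining the Exponent

### 3.1 Levels and polytopes

Fix $\varepsilon\in(0,1/8)$. Let $X$ be the first coordinate of $\Lambda$. Its tail exponent is $h(c)=c^2/2$ in (L), and $h(c)=c$ in (R). With $\kappa=k^{1/8}$, define $c_j>0$ and $d_j$ by
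$$h(c_j)=h(\omega)-1+j\kappa,\qquad d_j=\sqrt k\,c_j\qquad(j\ge0).$$
Put
$$J=\lfloor(1-7\varepsilon)\ell/\kappa\rfloor,\qquad w^2=D\,(1-c_0^2/\omega^2),\qquad m_j=c_j^{\,p}e^{-j\kappa/2}.$$
The absolute constant $p$ is fixed after (4.7).

Let $\Omega$ be a $c_J^{-8}$-net of the unit sphere with at most $(3c_J^8)^k$ points. Since $\log c_J=O(k)$, we have $\log|\Omega|=O(k^2)$. For $0\le j\le J$, let $\mathcal B_j$ be the finite family of polytopes
$$B=\{z\in\mathbb R^k:\ |z_i|\le c_j,\ |v_i'z|\le c_j,\ i=1,\dots,k\},\qquad v_1,\dots,v_k\in\Omega.$$
Each is symmetric and lies in the ball $|z|\le d_j$. We use the functions
$$\mathbf 1_{B^c}(z),\qquad\psi_B(z)=z\,\mathbf 1_B(z),\qquad\chi_v(z)=(v'z-c_0)_+\wedge d_1\quad(v\in\Omega).$$
They are bounded and almost everywhere continuous, and they vanish at $0$.

### 3.2 Statistics

To allow an estimate of $\theta$ to be plugged in, we smooth each such function $\psi$. With $\xi$ standard normal of the appropriate dimension and a small $\sigma=\sigma(k,\varepsilon)>0$, put
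$$\text{(L)}\ \ \tilde\psi_\theta=\mathrm E_\xi\,\psi(y-\theta+\sigma\xi),\qquad\text{(R)}\ \ \tilde\psi_\theta=\mathbf 1(|x|\le1/\sigma)\,\mathrm E_\xi\,\psi\big(x(y-x'\theta+\sigma\xi)\big).$$
This operation has the following properties.

- $\tilde\psi_\theta$ and its first two derivatives in $\theta$ are bounded.
- If $\psi$ is even or odd, then so is $\tilde\psi_\theta$ as a function of $u$.
- $\tilde\psi_\theta\to\psi(\Lambda)$ in $L_2(P_\theta)$ as $\sigma\to0$.
- For every $H$ and $\theta$ there is one probability $H'$ on $\mathbb R^k$ such that $\int\tilde\psi_\theta\,dH=\int\psi\,dH'$ for all our $\psi$.

Moments of $\tilde\psi_\theta$ under $P_\theta$ do not depend on $\theta$, and we drop the index there. Define
$$A_B=(\mathrm E\,\tilde\psi_B\Lambda')^{-1},\qquad\eta_B=A_B\psi_B,\qquad a_v=\mathrm E\,\tilde\chi_v\Lambda,\qquad\chi_v^\circ=\chi_v-a_v'\eta_{B_*},$$
where $B_*\in\mathcal B_0$ is fixed. Then $\tilde\eta_B$ is an IC, while $\tilde\chi_v^\circ$ and $\tilde{\mathbf 1}_{B^c}$ are uncorrelated with $\Lambda$.

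Let $\bar\theta_n$ minimize $\sum|y_i-\theta|$ in (L), and $\sum_{x_i\ne0}|y_i-x_i'\theta|/|x_i|$ in (R). Write
$$Y_n(\psi)=n^{-1/2}\sum_{i=1}^n\big(\tilde\psi_{\bar\theta_n}(i\text{th observation})-\mathrm E\tilde\psi\big).$$

### 3.3 Selection

Let
$$N_0=\max_{v\in\Omega}Y_n(\chi^\circ_v),\qquad N_j=\max_{B\in\mathcal B_j}Y_n(\mathbf 1_{B^c})\quad(1\le j<J).$$
If $N_0>(1-\varepsilon)w$, put $\hat\jmath=0$. Otherwise let $\hat\jmath$ be the first $j\in\{1,\dots,J-1\}$ with $N_j>m_j$, and put $\hat\jmath=J$ if there is none.

Let $\hat B$ maximize $Y_n(\mathbf 1_{B^c})$ over $\mathcal B_{\hat\jmath}$, with ties broken in a fixed order. The estimator is
$$S_n=\bar\theta_n+n^{-1/2}\,Y_n(\eta_{\hat B}).\tag{3.1}$$
The test at level $0$ produces the constant in $\ell$. The other levels take care of small radii.

## 4 Lemmas and Proofs

Except in the proof of Theorem 2.2, inequalities are asserted for all sufficiently large $k$, uniformly in the level, the radius, and the contamination. The letter $C$ denotes constants independent of all of these and of $k$.

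### 4.1 Tails of the scores

The density $f$ of $X$ is $\varphi$ in (L). In (R) it is the density of a product of two independent standard normals, so $f(c)\sim e^{-c}/\sqrt{2\pi c}$. In both cases, as $c\to\infty$,
$$\mathrm E\,(X-c)^m\mathbf 1(X>c)\sim m!\,f(c)/h'(c)^{m+1}\qquad(m=0,1,2).\tag{4.1}$$

Put $s^2=\mathrm E(X-c_0)_+^2$. We have $r_*^2=Dh'(\omega)/(2\omega)$ and $\omega^2-c_0^2\sim2\omega/h'(\omega)$. Therefore
$$\frac{w^2}{2s^2}\sim\frac{D\,h'(\omega)^2}{2\omega f(c_0)}=\frac{r_*^2\,h'(\omega)}{f(c_0)}\sim\ell.\tag{4.2}$$
For the last step, insert $c_0^2=k-\frac32+o(1)$ and $D\to\frac12$ in (L). In (R), insert $c_0=\sqrt{\pi k/2}-1+o(1)$ and $D\sim(1-2/\pi)\omega^2$.

Let $\tau_j=e^{-h(c_j)/2}=\tau_0e^{-j\kappa/2}$. For every fixed $C$, the definitions give
$$\begin{gathered}k\le2c_j^2,\qquad c_j+c_j^{-1}\le c_{j+1}\le2c_j,\qquad w\ge c_0^{-2},\qquad\sqrt\ell\,\tau_0\le c_0,\\ c_j^C\tau_j\le e^{-\kappa/2},\qquad c_1^Ce^{-\kappa/2}\to0 .\end{gathered}\tag{4.3}$$
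The sequences $c_j^Ce^{-j\kappa/2}$ and $c_j^C\tau_j$ at least halve at each step. Their tail sums are thus at most twice the first term.

The next lemma expresses that $|\Lambda|$ has much heavier tails than $X$.

**Lemma 4.1** *For every fixed* $C$ *and all* $j\ge4$,
$$P(|\Lambda|>c_j)\ge c_j^C\,e^{-(j-3)\kappa}.$$

**Proof** Write $\gtrsim$ for inequality up to an absolute factor. Let $G\sim\mathcal N(0,\mathbb I_k)$. The density of $|G|$ at $\sqrt k$ tends to $1/\sqrt\pi$. Integrating that density over $[a,a+1/a]$ gives
$$\Pr(|G|>a)\gtrsim a^{-1}(a^2/k)^{(k-1)/2}e^{-(a^2-k)/2}\qquad(a\ge\sqrt k).\tag{4.4}$$

In (L), $c_j^2=k+2j\kappa+O(1)$. Since $\kappa^2=o(k)$, we have $(c_4^2/k)^{(k-1)/2}=e^{4\kappa+O(1)}$. Thus
$$P(|\Lambda|>c_j)\,e^{(j-3)\kappa}\gtrsim c_j^{-1}(c_j/c_4)^{k-1}e^{\kappa}\ge c_j^C\,c_4^{-C-1}e^\kappa,$$
and $c_4^{-C-1}e^\kappa\to\infty$.

In (R), put $c=c_j$ and $a^2=c\vee k$, so that $e^{(j-3)\kappa}=e^{c-c_3}$ and $c/a\ge1$. Use
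$$P(|\Lambda|>c)\ge P(|x|>a)\,P(|u|>c/a),$$
together with (4.4) and $P(|u|>y)\ge\varphi(y)/y$ for $y\ge1$. This gives
$$P(|\Lambda|>c)\,e^{c-c_3}\gtrsim\begin{cases}c^{-1}\exp\{c-c_3-c^2/(2k)\},&c\le k,\\ c^{-1}(c/k)^{(k-1)/2}e^{k/2-c_3},&c>k.\end{cases}$$
In the first case the exponent increases on $[c_4,k]$ and is at least $\kappa-1$ at $c_4$. In the second, $(c/k)^{(k-1)/2}\ge(c/k)^{C+1}$. In both cases the right side is at least $c^Ck^{-C-1}e^{\kappa-1}$, which suffices. ////

### 4.2 The benchmark

Put $\bar r=k^{-1/8}$ in (L) and $\bar r=k^{1/8}$ in (R).

**Lemma 4.2**

(a) $R(r)\ge k+\omega^2r^2+(1-o(1))D$, *uniformly in* $r\ge\bar r$.

(b) $R(r)\ge k+r^2c_2^2$ *for* $r\le\bar r$.

(c) *For every fixed* $C$, $R(r)\ge k+r^2c_{i+1}^2$ *whenever* $i\ge2$ *and* $r\le c_{i-1}^Ce^{-(i-1)\kappa/2}$.

**Proof** (a) In (2.3), $\sup|\eta_r|=\alpha c\ge\omega$. Hence
$$R(r)\ge\omega^2r^2+\omega^2P(|\Lambda|\ge c),$$
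and we must show that $\omega^2P(|\Lambda|<c)=o(D)$.

In (R), $c\le\mathrm E|\Lambda|/r^2\le k^{1/4}$. So $P(|\Lambda|<c)\to0$, while $\omega^2=O(D)$.

In (L), $c\le\sqrt k-k^{1/5}$. Otherwise the last equation of (2.3) would have left side at least $k^{1/4}/2$ and right side at most $k^{1/5}+O(1)$. Gaussian concentration now gives $P(|\Lambda|<c)=o(1/k)$.

(b) By (2.2), $(R(r)-k)/r^2$ is nonincreasing. By (a), its value at $\bar r$ is at least $\omega^2+D/(2\bar r^2)$. The second term is of order $k^{1/4}$ in (L) and $k^{3/4}$ in (R). The corresponding orders of $c_2^2-\omega^2$ are only $k^{1/8}$ and $k^{5/8}$.

(c) An IC with $\sup|\eta|\ge c_{i+1}$ has risk at least $k+r^2c_{i+1}^2$. Any other IC satisfies
$$\mathrm E|\eta|^2-k\ge\mathrm E(|\Lambda|-c_{i+1})_+^2\ge c_{i+1}^{-2}\,P(|\Lambda|>c_{i+2})\ge r^2c_{i+1}^2 .$$
The last step is Lemma 4.1 with $j=i+2$ and exponent $2C+4$. ////

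### 4.3 Lower bounds

We may assume that $\operatorname{maxMSE}(S,0)<\infty$. The following standard reduction applies to both neighborhood systems and to every $k$.

**Lemma 4.3** *Let* $\mathcal G$ *be a set of centered functions in a finite dimensional subspace of* $L_2(P)$. *Suppose each* $g\in\mathcal G$ *is the* $L_2$*-limit of functions* $g_n$ *such that* $(1+g_n/\sqrt n)\,dP$ *eventually belongs to* $U(0,r(g)/\sqrt n)$.

*Consider the experiment of observing the coordinates of* $t'\Lambda+g$, *in an orthonormal basis of the span of* $\Lambda$ *and* $\mathcal G$, *with independent standard normal errors. It admits a randomized estimator* $T$ *such that*
$$\mathrm E_{t,g}|T-t|^2\le\operatorname{maxMSE}(S,r(g))\qquad(t\in\mathbb R^k,\ g\in\mathcal G).$$

**Proof** Translate $(1+g_n/\sqrt n)\,dP$ by the parameter $t/\sqrt n$. The resulting law $Q_n$ belongs to $U(t/\sqrt n,r(g)/\sqrt n)$. Translations act continuously and isometrically on $L_2$ of the invariant dominating measure. Therefore
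$$\sqrt{dQ_n}=\Big(1+\frac{t'\Lambda+g}{2\sqrt n}\Big)\sqrt{dP}+o(n^{-1/2})\quad\text{in }L_2 .$$
The product experiments are thus locally asymptotically normal, with the stated limit.

Under $P^n$, the sequence $\sqrt nS_n$ is tight. Along a subsequence it converges jointly with the central sequence. By Le Cam's third lemma it then converges under every $(t,g)$.

By the asymptotic representation theorem, these limit laws are the laws of one randomized statistic $T$ in the limit experiment; confer van der Vaart (1998; Theorems 9.3 and 9.4). Pass to the limit in the truncated losses, and let $M\to\infty$. ////

**Proof of Theorem 2.1(a)** Define $c$ by $h(c)=h(c_0)+\varepsilon/2$, and put
$$g=r_*\Big(\frac{(X-c)_+}{\mathrm E(X-c)_+}-1\Big).$$
Since $g\ge-r_*$, Lemma 4.3 applies to $\{0,g\}$ with radii $0$ and $r_*$.

Let $\beta=\mathrm E\,g\Lambda$. By symmetry and (4.1),
$$\frac{|\beta|}{r_*}=c+\frac{\mathrm E(X-c)_+^2}{\mathrm E(X-c)_+}=c+\frac{2+o(1)}{h'(\omega)} .$$
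The square of the right side is $\omega^2+(1+\varepsilon/2+o(1))\,2\omega/h'(\omega)$. Using also (4.1) and (4.2) for the norm of $g$, we obtain
$$|\beta|^2=\omega^2r_*^2+(1+\varepsilon/2+o(1))D,\qquad\tfrac12\|g\|_2^2\le(e^{\varepsilon/2}+o(1))\,\ell.\tag{4.5}$$

The limit experiment consists of independent $Z\sim\mathcal N(t+i\beta,\mathbb I_k)$ and $Y\sim\mathcal N(i\gamma,1)$. Here $i\in\{0,1\}$ indicates contamination, and $\gamma=\|g-\beta'\Lambda\|_2\le\|g\|_2$.

Give weight $\lambda=\exp\{(\|g\|_2+k)^2/2\}$ to $i=0$ and weight $1$ to $i=1$. In both cases let $t+i\beta\sim\mathcal N(0,a\mathbb I_k)$. Then $t+i\beta$ and $i$ are independent a posteriori. As $a\to\infty$, the weighted Bayes risk for $t$ tends to
$$(1+\lambda)k+|\beta|^2\int\frac{\lambda\varphi(y)\varphi(y-\gamma)}{\lambda\varphi(y)+\varphi(y-\gamma)}\,dy.$$
For $y\le\gamma+k$ we have $\varphi(y-\gamma)\le e^{-k^2/2}\lambda\varphi(y)$. The integral is therefore at least $1-2e^{-k^2/2}$.

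Let $\delta$ be the larger of the subefficiencies of $S$ at $0$ and $r_*$. By Lemma 4.3 and (2.4),
$$(1+\delta)\big\{\lambda k+\omega^2(1+r_*^2)\big\}\ge(1+\lambda)k+|\beta|^2-o(1).$$
By (4.5) this means
$$\delta\big\{\lambda k+\omega^2(1+r_*^2)\big\}\ge(\varepsilon/2+o(1))D .$$
Hence $\delta>0$, and since $k=o(\sqrt\ell)$,
$$\log(1/\delta)\le\log\lambda+O(\log k)\le(e^{\varepsilon/2}+o(1))\,\ell.$$
Finally, $e^{\varepsilon/2}<1+\varepsilon$. ////

**Proof of Theorem 2.2** For $i\in\{0,1\}$ and $v\in\mathbb R^k$, put
$$q_i(u)=2(|u|-1)_+\operatorname{sign}u+6iu,\qquad\rho_i=\mathrm E|q_i|,\qquad g=(v'x)\,q_i(u).$$
The truncations $g_n=g\,\mathbf 1(|g|\le\sqrt n)$ are odd in $u$. So they define conditional error laws, and Lemma 4.3 applies with $r(g)=|v|\rho_i/2$.

Put $\beta=\mathrm E\,uq_0$ and $\gamma^2=\mathrm Eq_0^2-\beta^2$. The limit experiment consists of independent
$$Z\sim\mathcal N\big(t+(\beta+6i)v,\ \mathbb I_k\big),\qquad Y\sim\mathcal N(\gamma v,\mathbb I_k).$$

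Take $v\sim\mathcal N(0,\mathbb I_k)$, $\Pr(i=1)=0.04$, and $t+(\beta+6i)v\sim\mathcal N(0,a\mathbb I_k)$, all independent. The data are then independent of $i$. As $a\to\infty$, the Bayes risk divided by $k$ tends to
$$1+\mathrm E(\beta+6i)^2-\frac{\gamma^2\,(\mathrm E(\beta+6i))^2}{1+\gamma^2}=1+36(0.04)(0.96)+\frac{(\beta+0.24)^2}{1+\gamma^2}>3.019 .$$
Here $\beta=4\Phi(-1)\approx0.63462$ and $\gamma^2=16\Phi(-1)-8\varphi(1)-\beta^2\approx0.19997$.

Next we average the benchmark $R_v(r(g))/k=R_1(|v|\rho_i/\sqrt k)$ over the prior. For $i=0$, bound $R_1$ by the risk of the Huber IC with clipping point $1$, whose supremum is $b=1/(2\Phi(1)-1)\approx1.46479$. For $i=1$, use the median. Since $\mathrm E|v|^2=k$, the average is at most
$$0.96\,b^2\big(1-2\varphi(1)+\rho_0^2\big)+0.04\,\tfrac\pi2\,(1+\rho_1^2)<3.003 .$$
Here $\rho_0=4(\varphi(1)-\Phi(-1))\approx0.33326$ and $\rho_1=\rho_0+6\sqrt{2/\pi}\approx5.12057$.

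The supremum in the theorem is therefore at least $3.019/3.003>1.005$. ////

### 4.4 The limit law of the estimator

**Lemma 4.4** *For sufficiently small* $\sigma$, *all* $j\le J$, $B\in\mathcal B_j$, *and* $v\in\Omega$,
$$\|\tilde{\mathbf 1}_{B^c}\|_2+\|A_B-\mathbb I_k\|_{\rm op}+\|\tilde\eta_B-\Lambda\|_2\le c_j^C\tau_j,$$
$$\|\tilde\chi_v\|_2\le(1+o(1))s,\qquad\sup|a_v'\eta_{B_*}|=o(s).$$

**Proof** For fixed $k$ there are finitely many functions, so it suffices to treat the unsmoothed ones. We have $P(\Lambda\notin B)\le2k\,P(|X|>c_j)$. Since $|\Lambda|^2\le k\max_i\Lambda_i^2$, (4.1) and (4.3) give
$$\mathrm E|\Lambda|^2\mathbf 1_{B^c}(\Lambda)\le kc_j^2\,P(\Lambda\notin B)+k^2\,\mathrm EX^2\mathbf 1(|X|>c_j)\le c_j^C\tau_j^2 .$$
The first assertion follows, because $\mathbb I_k-A_B^{-1}=\mathrm E\,\Lambda\Lambda'\mathbf 1_{B^c}(\Lambda)$.

Further, $\|\chi_v(\Lambda)\|_2\le s$, and $\chi_v$ vanishes on some $B\in\mathcal B_0$. Cauchy–Schwarz gives $|a_v|\le s\,c_0^C\tau_0$. Now use $\sup|\eta_{B_*}|\le2d_0$ and (4.3). ////

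Let $W$ be the centered Gaussian process on $L_2(P)$ whose covariance is the covariance under $P$. For a measure $\mu$ on $\mathbb R^k$ of total mass $r$, put
$$Y(\psi)=W(\tilde\psi)+\mu(\psi)-r\,\mathrm E\tilde\psi.$$
From now on, $N_j$, $\hat\jmath$ and $\hat B$ are computed from $Y$ in place of $Y_n$. Put
$$V=W(\tilde\eta_{\hat B}-\Lambda)+A_{\hat B}\,\mu(\psi_{\hat B}).$$

**Lemma 4.5** *The estimator* (3.1) *satisfies*
$$\operatorname{maxMSE}(S,r)\le k+\sup_{\mu(\mathbb R^k)=r}\mathrm E|V|^2,\tag{4.6}$$
*even with unrestricted* $t$ *in* (2.1).

**Proof** Take any sequences $\theta_n$ and $H_n$ of parameters and contaminating laws.

First, $\sqrt n(\bar\theta_n-\theta_n)$ is tight. Indeed, view the convex criterion defining $\bar\theta_n$ as a function of $\sqrt n(\theta-\theta_n)$, and subtract its value at zero. Its uncontaminated part converges in law, locally uniformly, to a positive definite quadratic with a normal linear term. Its contaminated part has $O_P(\sqrt n)$ terms, each Lipschitz with constant $n^{-1/2}$. Convexity gives tightness.

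Since $\mathrm E\,\partial_\theta\tilde\psi=-\mathrm E\,\tilde\psi\Lambda'$, Taylor's formula and the law of large numbers yield
$$Y_n(\psi)=n^{-1/2}\sum\big(\tilde\psi_{\theta_n}-\mathrm E\tilde\psi\big)-(\mathrm E\,\tilde\psi\Lambda')\sqrt n(\bar\theta_n-\theta_n)+o_P(1).$$
The second term vanishes for $\mathbf 1_{B^c}$ and $\chi_v^\circ$. For $\eta_B$ it cancels the starting estimate in (3.1).

The first term has mean $\mu_n(\psi)-r\,\mathrm E\tilde\psi$, where $\mu_n=rH_n'$. Pass to a subsequence along which these finitely many means converge. The central limit theorem gives joint normality, with the covariance of $W$.

For small $\sigma$, the variables $W(\tilde\chi_v^\circ)$ and $W(\tilde{\mathbf 1}_{B^c})$ have positive variance, as do the differences of the latter for distinct $B$. Ties in the selection rule thus have probability zero in the limit, whatever the means are. So the continuous mapping theorem applies, and the truncated limit risk is continuous in the means.

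Consequently the risk is at most $\sup_\mu\mathrm E|W(\Lambda)+V|^2$. Every Gaussian variable entering $V$ is uncorrelated with $W(\Lambda)\sim\mathcal N(0,\mathbb I_k)$. Hence $V$ is independent of $W(\Lambda)$, and (4.6) follows. ////

### 4.5 Noise and bias

Define
$$\zeta_j=\max_{B\in\mathcal B_j}\big(|W(\tilde\eta_B-\Lambda)|+|W(\tilde{\mathbf 1}_{B^c})|\big),\qquad\zeta_*=\max_{v\in\Omega}|W(\tilde\chi_v^\circ)|.$$
We have $\log|\mathcal B_j|=O(k^3)$. Lemma 4.4 and the usual bound for Gaussian maxima give an absolute constant $C_1$ with
$$\|\zeta_j\|_q\le\sqrt q\,c_j^{C_1}\tau_j,\qquad\|\zeta_*\|_q\le\sqrt q\,c_0^{C_1}\tau_0\qquad(q\ge2).\tag{4.7}$$
These variables do not involve the thresholds $m_j$. We now fix $p=C_1+6$.

The false alarm events are
$$F_0=\{\zeta_*>(1-2\varepsilon)w\},\qquad F_j=\{\zeta_j>c_j^{-4}m_j\}\quad(1\le j\le J).$$
Markov's inequality with $q=\ell$, together with $\sqrt\ell\,\tau_0\le c_0$, gives $\Pr(F_j)\le e^{-\ell}$ for $j\ge1$. By Lemma 4.4 and (4.2),
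$$\Pr(F_0)\le2|\Omega|\exp\Big\{-\frac{(1-2\varepsilon)^2w^2}{(2+o(1))s^2}\Big\}\le e^{-(1-5\varepsilon)\ell}.$$

Put
$$\Gamma=\sum_{j=0}^J3d_j\zeta_j\mathbf 1_{F_j},\qquad\Sigma_i=\sum_{l=i}^J3d_{l+1}(m_l+\zeta_l)\quad(1\le i\le J).$$
Hölder's inequality gives $\|\zeta_j\mathbf 1_{F_j}\|_2\le\|\zeta_j\|_{2/\varepsilon}\Pr(F_j)^{(1-\varepsilon)/2}$. Also $\|\zeta_l\|_2\le m_l$. Summing with (4.3) and (4.7), we obtain
$$\|\Gamma\|_2\le e^{-(1-6\varepsilon)\ell/2}\le e^{-J\kappa/2},\qquad\|\Sigma_i\|_2\le c_i^{p+3}e^{-i\kappa/2}.\tag{4.8}$$

Finally, the error in the counts is
$$\nu_j:=\max_{B\in\mathcal B_j}|Y(\mathbf 1_{B^c})-\mu(B^c)|\le\zeta_j+r\,c_j^C\tau_j.\tag{4.9}$$

The next lemma holds for every realization of $W$.

**Lemma 4.6** *Write* $j=\hat\jmath$, $B=\hat B$, *and* $b=\mu(\psi_B)$. *For every* $v\in\Omega$:

(a) $\ v'b\le rc_j+2d_j\nu_j$.

(b) *If* $1\le i<j$, *then* $\ v'b\le rc_i+\sum_{l=i}^{j-1}d_{l+1}(m_l+\nu_l)$.

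(c) *If* $j\ge1$, *then* $\ v'b\le r(c_0+2s)+(1-\varepsilon)w+\zeta_*+\sum_{l=1}^{j-1}d_{l+1}(m_l+\nu_l)$.

**Proof** (a) Let $v_1,\dots,v_k$ define $B$. For each $i$, consider the points that violate $|v_i'z|\le c_j$ and none of the other $2k-1$ constraints. These $k$ sets are disjoint subsets of $B^c$. So one of them has $\mu$-mass at most $\mu(B^c)/k$.

Replace the corresponding $v_i$ by $v$, and call the new polytope $B'\in\mathcal B_j$. Then
$$\mu(B'^c)\ge\mu(B^c)-\mu(B^c)/k+\mu\big(B\cap\{v'z>c_j\}\big).$$
On the other hand, $\mu(B'^c)\le\mu(B^c)+2\nu_j$, because $B$ maximizes $Y(\mathbf 1_{B^c})$. Hence
$$\mu\big(B\cap\{v'z>c_j\}\big)\le\mu(B^c)/k+2\nu_j.$$
Since $|z|\le d_j$ on $B$ and $d_j/k\le c_j$,
$$v'b\le c_j\,\mu(B)+d_j\big(\mu(B^c)/k+2\nu_j\big)\le rc_j+2d_j\nu_j .$$

(b) For $1\le l<j$ we have $N_l\le m_l$. The half-space $\{v'z>c_l\}$ lies outside some member of $\mathcal B_l$, so its $\mu$-mass is at most $m_l+\nu_l$. On $B$,
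$$v'z\le c_i+\sum_{l=i}^{j-1}d_{l+1}\mathbf 1(v'z>c_l).$$
Indeed, if $v'z>c_i$, the largest $l\le j-1$ with $v'z>c_l$ satisfies $v'z\le d_{l+1}$. Now integrate.

(c) In the same way, on $B$,
$$v'z\le c_0+\chi_v(z)+\sum_{l=1}^{j-1}d_{l+1}\mathbf 1(v'z>c_l).$$
The first two terms suffice whenever $v'z\le d_1$, which includes the case $j=1$. Since $N_0\le(1-\varepsilon)w$, Lemma 4.4 gives
$$\mu(\chi_v)=Y(\chi_v^\circ)-W(\tilde\chi_v^\circ)+r\,\mathrm E\tilde\chi_v+\mu(a_v'\eta_{B_*})\le(1-\varepsilon)w+\zeta_*+2rs .$$
Integration completes the proof. ////

**Lemma 4.7** *For every* $r\ge0$ *and every* $\mu$ *of mass* $r$,
$$\|V\|_2\le r(c_0+c_0^{-3})+(1-\varepsilon/2)\,w.\tag{4.10}$$
*Let* $1\le i\le J$. *If* $i=1$ *or* $r\le\varepsilon w/(2d_1)$, *then also*
$$\|V\|_2\le r(c_i+c_i^{-3})+3c_i^{p+3}e^{-i\kappa/2}.\tag{4.11}$$

**Proof** Keep the notation of Lemma 4.6. We have $|b|\le rd_j$. The net property and Lemma 4.4 therefore give
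$$|V|\le\max_{v\in\Omega}v'b+\zeta_j+rc_j^{-4}.$$
Insert Lemma 4.6 and (4.9). By (4.3), the terms $rc_l^C\tau_l$ with $l\ge i$, multiplied by $2d_{l+1}$, add up to at most $rc_i^{-4}$. Also $2s\le c_0^{-4}$. This yields
$$|V|\le r(c_j+c_j^{-3})+3d_j\zeta_j\qquad\text{always},\tag{4.12}$$
$$|V|\le r(c_i+c_i^{-3})+\Sigma_i\qquad\text{if }j\ge i\ge1,\tag{4.13}$$
$$|V|\le r(c_0+c_0^{-3})+(1-\varepsilon)w+\zeta_*+\Sigma_1\qquad\text{if }j\ge1.\tag{4.14}$$

For (4.10), use (4.12) if $j=0$ and (4.14) otherwise. By (4.3), (4.7) and (4.8), the $L_2$-norm of $3d_0\zeta_0+\zeta_*+\Sigma_1$ is $o(w)$.

For (4.11), the case $j\ge i$ is covered by (4.13). Two cases remain.

*Case $1\le j<i$.* Here $m_j<N_j\le r+\zeta_j$. Outside $F_j$ this forces $m_j\le2r$, and so $3d_j\zeta_j\le9rc_j^{-2}$. Then (4.12) gives $|V|\le rc_{j+1}\le rc_i$. On $F_j$ it gives $|V|\le rc_i+\Gamma$.

*Case $j=0$.* By (4.12), $|V|\le rc_i+3d_0\zeta_0$. If $i=1$, we use $\|3d_0\zeta_0\|_2\le e^{-\kappa/2}$. If $r\le\varepsilon w/(2d_1)$, then
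$$(1-\varepsilon)w<N_0\le\zeta_*+2rd_1\le\zeta_*+\varepsilon w .$$
So $F_0$ occurs, and $3d_0\zeta_0\le\Gamma$.

Now (4.11) follows from (4.8). ////

### 4.6 Upper bound

**Proof of Theorem 2.1(b)** Put
$$r_i=c_i^{p+5}e^{-i\kappa/2}\qquad(1\le i\le J).$$
These radii decrease, and $r_1\le\varepsilon w/(2d_1)$ by (4.3). In view of Lemma 4.5, we compare $\mathrm E|V|^2$ with $R(r)-k$ in three ranges.

*Large radii, $r\ge\bar r$.* Put $D'=(1-\varepsilon/4)D$ and $\Delta=\omega^2-c_0^2\ge2$, so that $w^2=D\Delta/\omega^2$. By (4.10) and Cauchy–Schwarz,
$$\mathrm E|V|^2\le(\omega^2r^2+D')\Big(\frac{(c_0+c_0^{-3})^2}{\omega^2}+\frac{(1-\varepsilon/2)^2w^2}{D'}\Big).$$
In the last factor, the first term equals $1-(1-o(1))\Delta/\omega^2$, and the second is at most $(1-\varepsilon/2)\Delta/\omega^2$. The factor is thus at most $1$. Lemma 4.2(a) gives $\mathrm E|V|^2\le R(r)-k$.

*Intermediate radii, $r_J\le r\le\bar r$.* Let $i\ge1$ be the smallest index with $r_i\le r$. If $i\ge2$, then $r<r_{i-1}\le r_1$. So (4.11) applies in either case, and
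$$\|V\|_2\le r\,(c_i+c_i^{-3}+3c_i^{-2})\le r\,c_{i+1}.$$
Use Lemma 4.2(b) if $i=1$, and Lemma 4.2(c) if $i\ge2$. Again $\mathrm E|V|^2\le R(r)-k$.

*Smallest radii, $r<r_J$.* Inequality (4.11) with $i=J$ gives
$$\mathrm E|V|^2\le r_J^2\,c_{J+1}^2\le e^{-(1-8\varepsilon)\ell},$$
because $\kappa$ and $\log c_{J+1}$ are $o(\ell)$. Since $R(r)\ge k$, this also bounds the subefficiency.

The last display also shows that $r_J^2\le e^{-(1-8\varepsilon)\ell}$. Carrying out the construction with $\varepsilon/8$ in place of $\varepsilon$ proves (b).

Parts (a) and (b) give $e^{-(1+\varepsilon)\ell}\le\delta_k\le e^{-(1-\varepsilon)\ell}$ for large $k$. Hence $\log(1/\delta_k)\sim\ell_k$. ////

## 5 Tabulated Subefficiencies

The first three numerical columns are the minimax subefficiencies among ALEs reported by RKR. The last column is proved above, with $\ell_k$ as in Subsection 2.2. Remark 2.3 applies to the last row.

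| Model and neighborhoods | ALEs, $k=1$ | ALEs, $k=15$ | ALEs, $k\to\infty$ | All estimators |
|---|---|---|---|---|
| Location, contamination | 18.1% | 2.5% | 0 | $e^{-(1+o(1))\ell_k}$, where $\log\ell_k\sim k/2$ |
| Regression, normal regressors, unconditional contamination | 34.7% | 19.9% | 18.1% | $e^{-(1+o(1))\ell_k}$, where $\log\ell_k\sim\sqrt{\pi k/2}$ |
| Regression, average square conditional total variation | 18.1% | 18.1% | 18.1% | more than 0.5% for every $k$ |
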